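\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A\!}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\let\hat\widehat
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{Time Varying Undirected Graphs Without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimators of a time varying Gaussian graph pool nearby observations, and so they require the covariance to be smooth or piecewise constant in time. We show that this requirement can be dropped. Let each observation have its own well conditioned precision matrix, which may be any function of the past. A greedy algorithm separates the pairs whose weight stays above $\kappa$ in absolute value from those whose weight stays zero, even if all weights and signs, and the rest of the graph, change at every step. When nonzero weights are at least $\kappa$ in absolute value, it needs $e^{C/\kappa^2}\log p$ observations if the graph is fixed while they are collected, and $p^{C/\kappa^2}$ if its evolution is unrestricted. Both exponents are optimal up to the constant $C$.
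\end{abstract}

\section{Introduction}

Consider a centered Gaussian vector $Z\in\R^p$ with covariance $\Sigma$ and precision matrix $\Theta=\Sigma^{-1}$. Its graph $G=(V,F)$ joins $i$ and $j$ when $\theta_{ij}\ne0$, that is, when $Z_i$ and $Z_j$ are dependent given the remaining coordinates. From iid copies of $Z$, a sparse graph can be estimated by $\ell_1$ regularization~\cite{MB06,FHT08}. For bounded degree and edges of strength $\kappa$, the number of copies needed is of order $\kappa^{-2}\log p$; see~\cite{WWR10,MVL20}.

Zhou, Lafferty and Wasserman~\cite{ZLW08} introduced the problem in which each observation $Z^t$ has its own covariance $\Sigma(t)$. They applied the graphical lasso to a kernel estimate of a smooth function $\Sigma(t)$, and they closed with three directions: recovering the edges, relaxing smoothness, and allowing more general time series. Later work recovers the edges of smooth models~\cite{KX11}, tests for them~\cite{LKL18}, allows well separated jumps~\cite{KX12}, and treats locally stationary dependent data~\cite{CXW13}. Closest to our setting are~\cite{TAJ20}, where the covariance is constant on known blocks longer than three times the degree, and~\cite{AHHK12}, on mixtures of a small number of discrete graphical models. In all of these, several observations share one distribution, exactly or approximately. This can fail even when the structure is stable. The sign of the interaction between two assets may depend on the previous day's returns, and every cell in an assay may have its own regulatory strengths.

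In this paper we ask whether the graph can be found when no two observations need have similar covariances. The covariances cannot then be estimated, and even their empirical distribution is not identifiable (Lemma~\ref{lem:circle}). It turns out that the graph can still be found. We prove (i) consistent edge recovery from one observation per precision matrix, with no smoothness, incoherence or mixing condition, by an algorithm whose cost per observation is nearly quadratic in $p$; (ii) the same guarantee for the persistent part of a graph that is rewired at every step; (iii) minimax lower bounds that match the exponents in (i) and (ii) up to constants; and (iv) a nearly matching lower bound for graphs of degree one. To our knowledge, no earlier result gives consistency in this model.

\section{The Model and Method}

Let $Z^1,\dots,Z^n\in\R^p$, $p\ge2$, be adapted to a filtration $(\mathcal F_t)$, with
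\[
Z^t\mid\mathcal F_{t-1}\ \sim\ \N(0,\Sigma(t)),\qquad \Theta(t)=\Sigma(t)^{-1}\ \text{ being $\mathcal F_{t-1}$-measurable.}
\]
Let $F(t)$ be the edge set of $\Theta(t)$. A deterministic smooth $\Sigma(t)$ gives the model of~\cite{ZLW08}. Here $\Theta(t)$ may be chosen by an adversary who has seen the past, subject to the following.

\begin{assumption}\label{as:eig}
For a known $M>1$, we have $I\preceq\Theta(t)\preceq MI$ for all $t$.
\end{assumption}

Fix $\kappa\in(0,1]$ and a window $W$ of $m$ consecutive times. A pair $\{i,j\}$ is \emph{present} if $|\theta_{ij}(t)|\ge\kappa$ for all $t\in W$, \emph{absent} if $\theta_{ij}(t)=0$ for all $t\in W$, and \emph{transient} otherwise. The sign of a present pair may change freely. An estimated edge set is \emph{correct} if it contains every present pair and no absent pair. When there are no transient pairs, this is exact recovery. An off-diagonal entry is \emph{weak} if $0<|\theta_{ij}(t)|<\kappa$. We measure the change in the graph near a vertex $i$ by two numbers, $R$ and $b$.

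\begin{assumption}\label{as:local}
At most $R$ transient pairs contain $i$, and for each $t\in W$ row $i$ of $\Theta(t)$ has at most $b$ weak entries.
\end{assumption}

For $R=p$ there is no constraint linking different times. Sparsity is implicit: A\ref{as:eig} gives $\sum_j\theta_{ij}(t)^2\le M^2$, so the degree of $i$ at any one time is at most $b+M^2/\kappa^2$.

The method has two parameters, an integer $\lambda\ge1$ and a number $\tau>0$. Put $\omega=\sqrt{2\lambda}$ and $\rho=\sqrt{12M\lambda}$. Let $K_0=1$, and for $z\in\R^s$ let
\[
K_s(z)=(2\pi)^{-s/2}\int_{\norm{\xi}\le\rho}\cos(\xi^Tz)\,d\xi=\big(\rho/\norm z\big)^{s/2}J_{s/2}(\rho\norm z),
\]
where $J_{s/2}$ is the Bessel function. For a vertex $i$ and a set $S\not\ni i$, define the score
\begin{equation}\label{eq:score}
\hat\Psi_i(S)=\frac1m\sum_{t\in W}\cos(\omega Z_i^t)\,K_{|S|}(Z_S^t).
\end{equation}
For each $i$ we do the following.
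\begin{enumerate}
\item \emph{Grow.} Start from $S=\emptyset$. While $|S|<\lambda$ and some $k\notin S+i$ satisfies $\hat\Psi_i(S+k)>12\sqrt M\,\hat\Psi_i(S)$, add one such $k$ to $S$.
\item \emph{Prune.} Return $\hat V_i=\{j\in S:\ \hat\Psi_i(S-j)<e^{-\tau}\hat\Psi_i(S)\}$.
\end{enumerate}
The estimate $\hat F$ consists of the pairs $\{i,j\}$ with $j\in\hat V_i$ or $i\in\hat V_j$. If the numbers $\norm{Z_S^t}^2$ are stored, it takes $O(\lambda mp^2)$ arithmetic operations and function evaluations.

To see what the score measures, let $v_t(S)$ be the variance of $Z_i$ given $Z_S$ under $\N(0,\Sigma(t))$. Up to a factor of two, \eqref{eq:score} estimates
\begin{equation}\label{eq:psi}
\Psi_i(S)=\frac1m\sum_{t\in W}\psi_t(S),\qquad \psi_t(S)=\det(\Sigma_{SS}(t))^{-1/2}\,e^{-\lambda v_t(S)} .
\end{equation}
Each term involves the best regression \emph{at its own time $t$}, although no regression coefficient is ever estimated. For large $\lambda$, the method is forward selection on a soft minimum of the residual variances over the window.

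Two ingredients have precedents. The characteristic function at a high frequency is used to find the least variance in a Gaussian mixture in~\cite{JC07,CJ10}, and~\cite{CLS20} descends on such a least variance to learn finite mixtures of regressions. Greedy growth and pruning of neighborhoods from iid data is analyzed in~\cite{JJR12,Bre15}.

\subsection{Notation}
We write $S+k$ for $S\cup\{k\}$ and $S-j$ for $S\setminus\{j\}$. Sets used as subscripts select subvectors and submatrices, and an empty determinant is $1$. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices. Unless stated otherwise, $c,C,c_1,\dots$ are positive constants that depend only on $M$, as do the constants implied by $\asymp$.

\section{Graph Consistency}

Our first result is the following. Its proof is in Section~\ref{sec:proof-upper}.

\begin{theorem}\label{thm:upper}
Suppose that A\ref{as:eig} holds, and let $\delta\in(0,1)$. Put
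\[
L=\log\big(96\sqrt M(1+R)\big),\qquad \tau=2M^5(1+b)L,\qquad \lambda=\big\lceil16M^{12}(1+b)^2L/\kappa^2\big\rceil .
\]
If $m\ge e^{20M\lambda}\log(p/\delta)$, and in particular if
\[
m\ \ge\ (2+R)^{C(1+b)^2/\kappa^2}\log(p/\delta),
\]
then with probability at least $1-\delta$ the following holds. For every vertex $i$ that satisfies A\ref{as:local}, the set $\hat V_i$ contains every $j$ such that $\{i,j\}$ is present and no $j$ such that $\{i,j\}$ is absent.
\end{theorem}

The status of a pair, and the validity of A\ref{as:local}, may be random. A union bound over windows gives a tracking result.

\begin{corollary}\label{cor:track}
Take $m=\lceil e^{20M\lambda}\log(np/\delta)\rceil$, and compute $\hat F(t)$ from the window ending at $t$. Suppose that A\ref{as:eig} holds, and that A\ref{as:local} holds for every vertex and window. With probability at least $1-\delta$, all of $\hat F(m),\dots,\hat F(n)$ are correct. In particular, $\hat F(t)=F(t)$ whenever the window ending at $t$ has no transient pair.
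\end{corollary}

\begin{remark}
For fixed $M,\kappa,R$ and $b$, the delay in reporting a new edge once it has reached strength $\kappa$, or in dropping a deleted one, is $O(\log(np/\delta))$ steps. At a time whose window has no transient pair, the expected number of wrong edges is at most $p^2\delta$. Taking $\delta=1/(np^2)$ gives sparsistency in the sense of~\cite{ZLW08}.
\end{remark}

\subsection{Gains and Losses at a Single Time}

Fix $\Theta$ with $I\preceq\Theta\preceq MI$, a vertex $i$ and a set $S\not\ni i$, and omit $t$. The neighbors missed by $S$, and their total squared weight, are
\[
A=\{k\notin S+i:\theta_{ik}\ne0\},\qquad q=\sum_{k\in A}\theta_{ik}^2 .
\]
For $k\notin S+i$ and $j\in S$, define the gain $g_k=v(S)-v(S+k)$ and the loss $\ell_j=v(S-j)-v(S)$. Both are nonnegative.

\begin{lemma}\label{lem:reg}
Let $x_1=\kappa^2/(4M^3)$.
\begin{enumerate}
\item[(a)] $e^{\lambda g_k}\le\psi(S+k)/\psi(S)$, and $M^{-1/2}e^{-\lambda\ell_j}\le\psi(S-j)/\psi(S)\le e^{-\lambda\ell_j}$.
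\item[(b)] $\sum_{k\in A}g_k\ge q/M^4$.
\item[(c)] If $\theta_{ij}=0$, then $\ell_j\le Mq$. If $|\theta_{ij}|\ge\kappa$ and $q\le x_1$, then $\ell_j\ge x_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every conditional covariance matrix of a subvector of $Z$ given other coordinates has its spectrum in $[1/M,1]$, since it is a Schur complement in a principal submatrix of $\Sigma$. Adding $k$ to $S$ multiplies $\det\Sigma_{SS}$ by $\Var(Z_k\mid Z_S)$. This gives (a).

Write $Z_i=\beta^TZ+\varepsilon$, where $\beta_i=0$, $\beta_k=-\theta_{ik}/\theta_{ii}$ for $k\neq i$, and $\varepsilon$ is independent of $(Z_k)_{k\ne i}$. Then $q/M^2\le\norm{\beta_A}^2\le q$. With $\Gamma=\Cov(Z_A\mid Z_S)$ we have $\Cov(Z_A,Z_i\mid Z_S)=\Gamma\beta_A$. Hence
\[
\sum_{k\in A}g_k=\sum_{k\in A}\frac{(\Gamma\beta_A)_k^2}{\Gamma_{kk}}\ge\norm{\Gamma\beta_A}^2\ge \frac q{M^4}.
\]
For (c), let $\gamma^TZ=\E(Z_i\mid Z_S)$ with $\gamma$ supported on $S$. Then
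$(\beta-\gamma)^T\Sigma(\beta-\gamma)=\beta_A^T\Gamma\beta_A\le q$, so $|\gamma_j-\beta_j|\le\sqrt{Mq}$. Also $\ell_j=\gamma_j^2\Var(Z_j\mid Z_{S-j})$ lies in $[\gamma_j^2/M,\gamma_j^2]$. In the first case $\beta_j=0$. In the second, $|\gamma_j|\ge\kappa/M-\kappa/(2M)=\kappa/(2M)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}

Lemma~\ref{lem:dev} in Section~\ref{sec:dev} shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\tfrac12\Psi_i(S)\le\hat\Psi_i(S)\le2\Psi_i(S)\qquad\text{for all $i$ and all $S\not\ni i$ with $|S|\le\lambda$.}
\end{equation}
The rest of the argument is deterministic. Assume~\eqref{eq:event}, fix a vertex $i$ satisfying A\ref{as:local}, and drop the subscript $i$.

Each growth step multiplies $\Psi$ by more than $3\sqrt M$. By A\ref{as:eig}, $e^{-\lambda}\le\Psi(S)\le M^{|S|/2}$ for every $S$. Thus $3^{|S|}\le e^\lambda$ throughout, and $|S|$ never reaches $\lambda$. From now on $S$ is the set at which growth stops. It satisfies $\Psi(S+k)\le48\sqrt M\,\Psi(S)$ for all $k\notin S+i$.

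Let $w$ be the probability distribution on $W$ with weights proportional to $\psi_t(S)$. We regard $A,q,g_k,\ell_j$ as functions of a time drawn from $w$. For any set $S'$ we have $\Psi(S')/\Psi(S)=\E_w[\psi(S')/\psi(S)]$. So Lemma~\ref{lem:reg}(a) gives
\begin{equation}\label{eq:mgf}
\E_w\,e^{\lambda g_k}\le48\sqrt M\qquad(k\notin S+i).
\end{equation}

\begin{claim}\label{cl:tail}
Let $B=M^4(1+b)$. For $0<x\le\kappa^2$, we have $w(q\ge x)\le\frac12e^{L-\lambda x/B}$.
\end{claim}

\begin{proof}
Let $P$ and $T$ be the sets of $k\notin S+i$ for which $\{i,k\}$ is present and transient, respectively. They do not depend on time, and $P\subseteq A\subseteq P\cup T$ at all times. If $q\ge x$, then
\[
|A|\le b+q/\kappa^2\le(1+b)q/x .
\]
By Lemma~\ref{lem:reg}(b), the average of $g_k$ over $A$ is then at least $x/B$. So either the average over $P$ is at least $x/B$, or $g_k\ge x/B$ for some $k\in T$. In both cases, by convexity,
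\[
\frac1{|P|}\sum_{k\in P}e^{\lambda g_k}+\sum_{k\in T}e^{\lambda g_k}\ge e^{\lambda x/B},
\]
where the first term is omitted if $P$ is empty. By~\eqref{eq:mgf}, the left side has mean at most $48\sqrt M(1+R)=e^L/2$. Apply Markov's inequality.
\end{proof}

Take $x_0=BL/\lambda\le\kappa^2$. The claim gives $w(q<x_0)\ge1/2$. If $\{i,j\}$ were present with $j\notin S$, we would have $q\ge\kappa^2$ at all times. Hence $S$ contains every $j$ for which $\{i,j\}$ is present.

It remains to check the pruning step. Note that $MBL=\tau/2$, $\tau\ge2L$ and $\lambda x_1/B\ge2\tau$. If $j\in S$ and $\{i,j\}$ is absent, then~\eqref{eq:event} and Lemma~\ref{lem:reg}(a),(c) give
\[
\frac{\hat\Psi(S-j)}{\hat\Psi(S)}\ge\frac{\E_we^{-\lambda Mq}}{4\sqrt M}\ge\frac{e^{-\lambda Mx_0}}{8\sqrt M}=\frac{e^{-\tau/2}}{8\sqrt M}>e^{-\tau},
\]
so $j$ is removed. If $\{i,j\}$ is present, then
\[
\frac{\hat\Psi(S-j)}{\hat\Psi(S)}\le4\,\E_we^{-\lambda\ell_j}\le4\big(w(q\ge x_1)+e^{-\lambda x_1}\big)\le4e^{L-2\tau}<e^{-\tau},
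\]
so $j$ is kept. \qed

\section{Minimax Optimality}\label{sec:lower}

The window in Theorem~\ref{thm:upper} is exponential in $1/\kappa^2$. We now show that no estimator avoids this, even for independent data. Consider all deterministic sequences $\Theta(1),\dots,\Theta(m)$ that satisfy A\ref{as:eig}, and satisfy A\ref{as:local} at every vertex with $b=0$. Let $m^*$ be the least $m$ for which some estimator is correct with probability at least $3/4$ on every such sequence.

\begin{theorem}\label{thm:lower}
For every $M>1$ there are $c,C,\kappa_0>0$ such that, for $\kappa\le\kappa_0$, $p\ge\kappa^{-8}$ and $0\le R\le p$,
\[
(2+\kappa^2R)^{c/\kappa^2}\log p\ \le\ m^*\ \le\ (2+R)^{C/\kappa^2}\log p .
\]
In particular, for $R=0$ and for every $R\in[\kappa^{-3},p]$,
\[
\log\frac{m^*}{\log p}\ \asymp\ \frac{\log(2+R)}{\kappa^2}.
\]
\end{theorem}

The upper bound is Theorem~\ref{thm:upper}. For the lower bounds, fix $\eta\in(0,1/30]$ so small that $\norm{\Theta-I}\le6\eta$ implies $I\preceq\sqrt M\,\Theta\preceq MI$. Multiplying by $\sqrt M$ rescales the data and only enlarges entries. It is therefore enough to construct matrices with $\norm{\Theta-I}\le6\eta$.

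\subsection{Gaussian Mixtures That Cannot Be Told Apart}

The \emph{mixture} of a prior $\pi$ on precision matrices is the law $\int\N(0,\Theta^{-1})\,d\pi(\Theta)$. We use a standard reduction.

\begin{lemma}\label{lem:reduce}
Let $\mathcal K_0,\mathcal K_1$ be sets of $r\times r$ precision matrices, $r\le p$, with $\theta_{12}=0$ on $\mathcal K_0$ and $|\theta_{12}|\ge\kappa$ on $\mathcal K_1$. Suppose they carry priors $\pi_0,\pi_1$ whose mixtures are within $\varepsilon\le1/2$ in total variation. Let $Q=\lfloor p/r\rfloor$ and $m\le\log(2Q)/(4\varepsilon)$. Then every estimator is correct with probability less than $3/4$ on some block diagonal sequence in which each of $Q$ blocks stays in $\mathcal K_0$ or stays in $\mathcal K_1$, and the remaining block is the identity.
\end{lemma}

\begin{proof}
Give the blocks independent uniform labels $a\in\{0,1\}$, and draw each block afresh from its $\pi_a$ at each time. A correct estimate determines all labels. If $p_0,p_1$ are the mixture densities, then
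\[
\int\min(p_0^{\otimes m},p_1^{\otimes m})\ge(1-\varepsilon)^m\ge e^{-2\varepsilon m}\ge(2Q)^{-1/2}.
\]
By independence of the blocks, the Bayes rule finds all labels with probability at most $(1-\frac12(2Q)^{-1/2})^Q\le e^{-\sqrt{Q/8}}<3/4$.
\end{proof}

The construction starts from a segment and a circle of $2\times2$ matrices:
\[
\Omega_0(\phi)=\begin{pmatrix}1+\eta\cos\phi&2\eta\\2\eta&1+\eta\cos\phi\end{pmatrix},\qquad
\Omega_1(\phi)=\begin{pmatrix}1+\eta\cos\phi&2\eta+\eta\sin\phi\\2\eta+\eta\sin\phi&1-\eta\cos\phi\end{pmatrix}.
\]
All entries are at least $\eta$, and $\norm{\Omega_a(\phi)-I}\le3\eta$. Let $\mu_a$ be the law on $[0,2\pi)$ with density proportional to $\det\Omega_a(\phi)^{-1/2}$. The first part of the next lemma is an instance of \'Asgeirsson's mean value theorem~\cite{Asg37}.

\begin{lemma}\label{lem:circle}
The laws $\int\N(0,\Omega_a(\phi)^{-1})\,d\mu_a(\phi)$, $a=0,1$, have the same density $\bar p$. Moreover, $\bar s=\int\sin\phi\,d\mu_1>0$.
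\end{lemma}

\begin{proof}
The two densities are proportional to $\int_0^{2\pi}\exp(-x^T\Omega_a(\phi)x/2)\,d\phi$. If $x$ has polar angle $\phi_x$, then
\[
x^T\Omega_a(\phi)x=\norm x^2+4\eta x_1x_2+\eta\norm x^2\cos(\phi-2a\phi_x),
\]
so the integral does not depend on $a$. Since $\det\Omega_1(\phi)=1-5\eta^2-4\eta^2\sin\phi$, the density of $\mu_1$ is a strictly increasing function of $\sin\phi$. Hence $\bar s>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In Lemma~\ref{lem:circle} the off-diagonal entry is constant under one prior and has a larger mean under the other. We arrange for one edge weight to be an average of many such entries.

Let $d=\lfloor\eta^4/\kappa^2\rfloor$ and $\epsilon=\eta/\sqrt d$. Take $\kappa_0\le\eta^3\bar s/2$, and small enough that $d$ is large. Let $D\ge d$, and let $H\subseteq\{1,\dots,D\}$ have $d$ elements. Given $a\in\{0,1\}$ and angles $\phi_1,\dots,\phi_D$, define $Y,X_1,\dots,X_D\in\R^2$ by
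\[
Y\sim\N(0,\Gamma^{-1}),\quad \Gamma=\begin{pmatrix}1&-2\eta^3\\-2\eta^3&1\end{pmatrix},\qquad
X_u\mid Y\ \sim\ \N\big(\epsilon Y1_{\{u\in H\}},\ \Omega_a(\phi_u)^{-1}\big),
\]
with the $X_u$ conditionally independent. The precision matrix $\Theta$ of this vector has quadratic form
\[
y^T\Gamma y+\sum_{u=1}^D\big(x_u-\epsilon y1_{\{u\in H\}}\big)^T\Omega_a(\phi_u)\big(x_u-\epsilon y1_{\{u\in H\}}\big).
\]
The linear change of variables in this form is within $\epsilon\sqrt d=\eta$ of the identity. So $\norm{\Theta-I}\le(1+\eta)^2(1+3\eta)-1\le6\eta$. The off-diagonal entries are as follows.
\begin{itemize}
\item Inside each $X_u$ the entry is at least $\eta\ge\kappa$. Between different $X_u$ the entries vanish.
\item Between $Y$ and $X_u$ they vanish if $u\notin H$, and have absolute value at least $\epsilon\eta\ge\kappa$ if $u\in H$.
\item Between the two coordinates of $Y$, the entry $\theta_{12}$ is $0$ if $a=0$, and is $\eta^3d^{-1}\sum_{u\in H}\sin\phi_u$ if $a=1$.
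\end{itemize}
Thus $\theta_{12}\ge\kappa$ when $a=1$ and
\begin{equation}\label{eq:good}
\sum_{u\in H}\sin\phi_u\ge\bar sd/2 .
\end{equation}
Let $\mathcal K_0$ consist of the matrices with $a=0$, and $\mathcal K_1$ of those with $a=1$ that satisfy~\eqref{eq:good}. A sequence in either set has no weak entries. It has at most $2D$ transient pairs at each vertex, and none if $D=d$. Under $\pi_0$, let $H$ be uniform and the angles iid $\mu_0$. By Lemma~\ref{lem:circle}, the mixture of $\pi_0$ is unchanged if we instead take $a=1$ and angles iid $\mu_1$.

\paragraph{A fixed graph.} Let $D=d$, and obtain $\pi_1$ by conditioning iid $\mu_1$ angles on~\eqref{eq:good}. By Hoeffding's inequality, the total variation distance between the two mixtures is
\begin{equation}\label{eq:tv1}
\varepsilon\le e^{-\bar s^2d/8}.
\end{equation}

\paragraph{A rewired graph.} When $D$ is much larger than $d$, we can do better than conditioning. The following is proved in Appendix~\ref{app:code}.

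\begin{claim}\label{cl:code}
There is $c_1\in(0,1)$ such that, for all large $d$, some law on $d$ angles satisfies $\sum_u\sin\phi_u\ge\bar sd/2$ surely, while any $\lfloor c_1d\rfloor$ of the angles are iid $\mu_1$.
\end{claim}

Under $\pi_1$, let $H$ be uniform, give the angles in $H$ this law, and let the other angles be iid $\mu_1$. The law of $Y$ is the same in both mixtures, so condition on $Y=y$. Let $p_\phi$ be the density of $\N(0,\Omega_1(\phi)^{-1})$, and put $L_\phi(x)=p_\phi(x-\epsilon y)/\bar p(x)$. Then $\int L_\phi\,\bar p=1$. Since $3\eta\le0.1$, we have $\bar p(x)\ge ce^{-0.55\norm x^2}$ and $p_\phi(x)^2\le Ce^{-0.9\norm x^2}$. Together with $\norm x^2\le\frac32\norm{x-\epsilon y}^2+3\norm{\epsilon y}^2$, this gives
\[
\int(L_\phi-1)^2\,\bar p\ \le\ \chi:=C_1e^{2\epsilon^2\norm y^2},\qquad C_1\ge1.
\]
In both mixtures, the conditional density of $(X_u)$ relative to $\bar p^{\otimes D}$ is
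\[
\E\prod_{u\in H}L_{\phi_u}(x_u)=\sum_{S}\Prob(S\subseteq H)\ \E\Big[\prod_{u\in S}\big(L_{\phi_u}(x_u)-1\big)\ \Big|\ S\subseteq H\Big],
\]
where $S$ runs over sets of size at most $d$. The angles in $H$ are iid $\mu_1$ in one case and follow Claim~\ref{cl:code} in the other. Let $\Delta$ be the difference of the two densities, and $\Delta_S$ the difference of the two conditional expectations.

By the claim, $\Delta_S=0$ for $|S|\le c_1d$. Each $\Delta_S$ depends only on $(x_u)_{u\in S}$ and has mean zero in each of these variables. So the $\Delta_S$ are orthogonal in $L^2(\bar p^{\otimes D})$, and $\norm{\Delta_S}_{L^2}^2\le4\chi^{|S|}$ by Minkowski's inequality. For $|S|=s$ we have $\Prob(S\subseteq H)=\binom ds/\binom Ds\le(d/D)^s$. Therefore, if $D/d\ge C_2:=(2^{1/c_1}C_1)^2$,
\[
\norm\Delta_{L^2}^2\le4\sum_{c_1d<s\le d}\binom ds\Big(\frac{\chi d}D\Big)^s
\le4e^{2\eta^2\norm y^2}\,2^d\Big(\frac{C_1d}D\Big)^{c_1d}
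\le4e^{2\eta^2\norm y^2}\Big(\frac dD\Big)^{c_1d/2}.
\]
The conditional total variation distance is at most $\frac12\norm\Delta_{L^2}$. Since $\E e^{\eta^2\norm Y^2}\le2$, we obtain
\begin{equation}\label{eq:tv2}
\varepsilon\le2(d/D)^{c_1d/4}.
\end{equation}

\paragraph{Conclusion.} Let $D_0=\lfloor\min(R,\sqrt p)/2\rfloor$. Use~\eqref{eq:tv2} with $D=D_0$ if $D_0\ge C_2d$, and use~\eqref{eq:tv1} with $D=d$ otherwise. In both cases A\ref{as:local} holds with $b=0$, and $\varepsilon\le(2+D_0/d)^{-c_2d}$ for large $d$. If $R\ge2$, then $d\le1/(4\kappa^2)$ and $p\ge\kappa^{-8}$ give $D_0/d\ge\min(\kappa^2R,p^{1/4})$. It follows that $2+D_0/d\ge(2+\kappa^2R)^{1/4}$ for all $R\le p$. The block size is $r=2D+2\le\sqrt p+2$, so $2Q\ge p^{1/4}$. Lemma~\ref{lem:reduce} now gives
\[
m^*\ge\tfrac1{16}(2+\kappa^2R)^{c_2d/4}\log p .
\]
Since $d\asymp\kappa^{-2}$, the theorem follows for small $\kappa_0$. \qed

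\begin{remark}
A present pair is required to be strong at all times in the window, and strength on average would not be enough. If we do not condition on~\eqref{eq:good}, the two mixtures are exactly equal. Thus a pair that is strong at all but a fraction $e^{-c/\kappa^2}$ of the times can be indistinguishable from an absent pair, however long the window.
\end{remark}

\section{Large Deviation Inequalities}\label{sec:dev}

We now prove the bound used in Section~\ref{sec:proof-upper}. The summands in~\eqref{eq:score} are bounded, so a martingale inequality handles the dependence.

\begin{lemma}\label{lem:dev}
Under A\ref{as:eig}, if $m\ge e^{20M\lambda}\log(p/\delta)$, then~\eqref{eq:event} holds with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Fix $i$ and $S$ with $s=|S|\le\lambda$. By the symmetry of the ball, the summand in~\eqref{eq:score} is
\[
U_t=(2\pi)^{-s/2}\int_{\norm\xi\le\rho}\cos(\omega Z_i^t+\xi^TZ_S^t)\,d\xi ,
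\]
with no integration if $s=0$. Condition on $\mathcal F_{t-1}$, and let $\gamma=\Sigma_{SS}(t)^{-1}\Sigma_{Si}(t)$. The argument of the cosine is a centered Gaussian variable with variance
\[
\omega^2v_t(S)+(\xi+\omega\gamma)^T\Sigma_{SS}(t)(\xi+\omega\gamma).
\]
Hence
\[
\E(U_t\mid\mathcal F_{t-1})=\psi_t(S)\,\Prob(\norm\Xi\le\rho),\qquad\Xi\sim\N\big(-\omega\gamma,\ \Sigma_{SS}(t)^{-1}\big).
\]
We have $\norm\gamma^2\le M\gamma^T\Sigma_{SS}(t)\gamma\le M$, so $\E\norm\Xi^2\le M(2\lambda+s)\le\rho^2/4$. By Markov's inequality the probability lies in $[3/4,1]$. Since $\Psi_i(S)\ge e^{-\lambda}$, it suffices to show that
\begin{equation}\label{eq:mart}
\Big|\frac1m\sum_{t\in W}\big(U_t-\E(U_t\mid\mathcal F_{t-1})\big)\Big|\le\frac{e^{-\lambda}}4 .
\end{equation}
Now $|U_t|\le(2\pi)^{-s/2}\int e^{(\rho^2-\norm\xi^2)/2}d\xi=e^{6M\lambda}$. By the Azuma--Hoeffding inequality, \eqref{eq:mart} fails with probability at most
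\[
2\exp\big(-me^{-(12M+2)\lambda}/32\big)\le2(\delta/p)^{e^{6\lambda}/32}\le2(\delta/p)^{\lambda+2}.
\]
There are at most $p^{\lambda+1}$ choices of $(i,S)$, and a union bound completes the proof.
\end{proof}

\section{The Case of a Very Sparse $\Theta$}\label{sec:sparse}

The graphs in Section~\ref{sec:lower} have degree of order $1/\kappa^2$. One might hope that sparser graphs are much easier. In fact, almost the whole cost is incurred at degree one.

\begin{theorem}\label{thm:match}
For every $M>1$ there are $c,\kappa_0>0$ such that the following holds for $\kappa\le\kappa_0$ and $p\ge2$. If
\[
m\le\exp\Big(\frac c{\kappa^2\log(1/\kappa)}\Big)\log p,
\]
then every estimator is correct with probability less than $3/4$ on some deterministic sequence that satisfies A\ref{as:eig}, has no transient pairs, and has maximum degree at most one.
\end{theorem}

We match moments, as is usual for Gaussian mixtures (see~\cite{WY20}). The difficulty is to do so with nonnegative measures, one on the plane $\theta_{12}=0$ and one that stays away from it. For a small absolute constant $\sigma$, set
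\[
h=\frac\eta{4\log(1/\kappa)},\qquad N=\frac{\sigma h^2}{(12\kappa)^2},\qquad\Lambda=\frac N{2h}\asymp\frac1{\kappa^2\log(1/\kappa)} .
\]
Define a probability density $f$ on $\R^2$ and operators $T_\theta$ by
\[
g(u)=\Big(1+\frac{\cosh(u/h)}N\Big)^{-N},\qquad f(u,v)=\frac{g(u)g(v)}{(\int g)^2},\qquad T_\theta=\sum_{k\ge0}\frac{(2\theta)^{2k}}{(2k)!}(\partial_u\partial_v)^k .
\]
Let $\alpha=g'(u)/g(u)$, $\beta=g'(v)/g(v)$ and $\zeta=2\sqrt{\alpha\beta}$. Then $\zeta$ is real or purely imaginary, and $|\zeta|\le2N/h$. The next lemma, proved in Appendix~\ref{app:op}, says that $T_\theta$ acts on $f$ almost as it acts on an exponential.

\begin{lemma}\label{lem:op}
There is an absolute constant $\sigma\in(0,1/36]$ such that, for $N\ge1$ and $0<\theta\le h\sqrt{\sigma/N}=12\kappa$,
\[
\big|T_\theta f/f-\cosh(\theta\zeta)\big|\le\tfrac1{30}\max\{1,\cosh(\theta\zeta)\}\quad\text{on }\R^2 .
\]
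Moreover, $\int P\,T_\theta f=\int f\,T_\theta P$ for every polynomial $P(u,v)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
Take $\kappa$ small, so that $1\le N\le\kappa^{-2}/2$ and $6\kappa\le\eta$. Write $f_j=T_{j\kappa}f$, and let $w_j=1-j/7$ for $1\le j\le6$, so that $\sum_jw_j=3$. We define two measures on matrices $\Delta=\left(\begin{smallmatrix}u&\theta\\\theta&v\end{smallmatrix}\right)$.
\begin{itemize}
\item $\nu_0$ has density $\sum_{j=1}^6w_j\big(2f_j+\frac12f+\frac12f_{2j}\big)$ on the plane $\theta=0$.
\item $\nu_1$ has density $\frac12w_j(2f+f_j)$ on each of the planes $\theta=\pm j\kappa$, $1\le j\le6$.
\end{itemize}

\emph{Positivity.} Where $\zeta$ is real, Lemma~\ref{lem:op} gives $f_j\ge0$ for all $j\le12$. Where $\zeta$ is imaginary, $f_j/f$ is within $1/30$ of $\cos(j\kappa|\zeta|)$, so $2f+f_j\ge0$. Nonnegativity of the Fej\'er kernel gives $\sum_jw_j\cos(jx)\ge-\frac12$ for all real $x$. Hence the density of $\nu_0$ at such a point is at least
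$\big(-1+\frac32-\frac14-\frac1{30}\cdot\frac52\cdot3\big)f=0$.

\emph{Moments.} Fix $x\in\R^2$ and $k\ge0$, and let $P=(ux_1^2+vx_2^2)^k$. By the binomial theorem, the average of $(x^T\Delta x)^k$ over the two signs of $\theta$ is $T_\theta P$. On polynomials $T_\theta^2=\frac12(1+T_{2\theta})$, by the corresponding identity for the power series of $\cosh$. Thus
\begin{equation}\label{eq:mom}
\int(x^T\Delta x)^k\,d\nu_1=\sum_jw_j\int f\,(2T_{j\kappa}+T_{j\kappa}^2)P=\int(x^T\Delta x)^k\,d\nu_0 .
\end{equation}
In particular, both measures have mass $9$.

\emph{Truncation.} Let $s=\max(|u|,|v|)$ and $\mathcal B=\{s\le\eta\}$. On the supports of the measures, $\norm\Delta\le2\max(s,\eta)$. For $|u|\ge\eta$ we have $\cosh(u/h)/N\ge\kappa^2e^{|u|/h}\ge e^{|u|/(2h)}$, and so $g(u)\le e^{-\Lambda|u|}$. Also $g\le1$ and $\int g\ge2he^{-\cosh1}\ge h/3$. Since $12\kappa|\zeta|\le2\sqrt{\sigma N}\le N$, Lemma~\ref{lem:op} gives $|f_j|\le2e^Nf$. Therefore, for $k\le\Lambda/4$ and small $\kappa$,
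\begin{equation}\label{eq:trunc}
\int_{\mathcal B^c}\norm\Delta^k\,d(\nu_0+\nu_1)\le Ch^{-2}e^N\int_\eta^\infty s\,e^{2ks-\Lambda s}\,ds\le e^{-\eta\Lambda/3},
\end{equation}
where we used $N=2h\Lambda=o(\Lambda)$.

\emph{Total variation.} Let $p_a(x)=\frac1{2\pi}\int_{\mathcal B}e^{-x^T(I+\Delta)x/2}\,d\nu_a$. Expand $e^{-x^T\Delta x/2}$ in its power series, and use $\frac1{2\pi}\int\norm x^{2k}e^{-\norm x^2/2}dx=2^kk!$. By~\eqref{eq:mom} and~\eqref{eq:trunc}, for small $\kappa$,
\begin{align*}
\int|p_0-p_1|&\le\sum_{k\ge0}\ \sup_{\norm x=1}\Big|\int_{\mathcal B}(x^T\Delta x)^k\,d(\nu_0-\nu_1)\Big|\\
&\le(1+\Lambda/4)e^{-\eta\Lambda/3}+18\sum_{k>\Lambda/4}(2\eta)^k\ \le\ e^{-\eta\Lambda/4}.
\end{align*}
Let $\pi_a$ be the prior on $\Theta=I+\Delta$ proportional to $\det(I+\Delta)^{-1/2}1_{\mathcal B}\,d\nu_a$. Its mixture is $p_a/\int p_a$, and $\int p_a\ge8/(1+2\eta)\ge1$. So the two mixtures are within $e^{-\eta\Lambda/4}$ in total variation. Apply Lemma~\ref{lem:reduce} with $r=2$, noting that $2Q\ge\sqrt p$.
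\end{proof}

\section{Examples}

\subsection{Alternating Signs}
Smoothing the covariance can get every pair wrong. Let $p=3$, with $\theta_{ii}(t)=2$, $\theta_{12}(t)=0$ and $\theta_{13}(t)=\theta_{23}(t)=(-1)^t/2$. The graph is always the path $1-3-2$. The diagonal of $\Sigma(t)$ is constant, and
\[
\sigma_{12}(t)=1/28,\qquad\sigma_{13}(t)=\sigma_{23}(t)=-(-1)^t/7 .
\]
The sample covariance over a growing window converges to a matrix whose inverse has the single edge $\{1,2\}$. This is the complement of the true graph. Theorem~\ref{thm:upper} applies with $M=3$, $\kappa=1/2$ and $R=b=0$, and recovers the path.

\subsection{Fading Edges and Feedback}
In the simulation of~\cite{ZLW08}, a few edges at a time fade in or out along slow ramps. Such edges are counted by $R$ and $b$. For long enough windows, Corollary~\ref{cor:track} covers dynamics of this kind, and it continues to hold if the ramps are replaced by jumps and the other weights are redrawn at every step. It also covers $\Theta(t)=\Theta(Z^1,\dots,Z^{t-1},\xi_t)$, where $(\xi_t)$ is any hidden process independent of the Gaussian innovations. This includes conditionally Gaussian ARCH, stochastic volatility and regime switching models that satisfy A\ref{as:eig}, with no bound on the number of regimes.

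\section{Conclusions and Extensions}

Recovering an edge requires that the edge persist, but not that the distribution change slowly. Under an eigenvalue bound, one observation per precision matrix is enough. The cost is a window whose length is exponential in $1/\kappa^2$, with a base determined by the amount of rewiring. When smoothness or iid blocks are available, the methods cited in the introduction have polynomial dependence on $1/\kappa$ and should be preferred.

Three questions remain. First, the exponents in Theorem~\ref{thm:lower} can differ by a factor of order $\log(1/\kappa)$ when $1\ll R\ll\kappa^{-3}$, and the same factor separates Theorems~\ref{thm:upper} and~\ref{thm:match}. Second, we have not optimized the dependence on $M$ and $b$, and the constants in Theorem~\ref{thm:upper} are far too large to guide tuning in practice. Third, the identity behind~\eqref{eq:psi} is specific to conditionally Gaussian data, and it would be interesting to know which other families admit such a score.

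\appendix

\section{Proof of Claim~\ref{cl:code}}\label{app:code}

We use a shifted linear code, built by the Gilbert--Varshamov argument. Choose a prime $q$ so large that the circle splits into $q$ arcs of equal $\mu_1$-mass, each of length at most $\bar s/4$. Index the arcs by $z\in\mathbb F_q$, and let $e(z)$ be the infimum of $\sin$ on arc $z$. The average of $e(z)$ over $z$ is at least $3\bar s/4$.

Let $l=\lfloor\bar s^2d/(64\log q)\rfloor$ and $k=\lfloor c_1d\rfloor$. For small $c_1$ and large $d$,
\[
\sum_{j\le k}\binom djq^j\le(3qd/k)^k<q^l .
\]
So we can choose $h_1,\dots,h_d\in\mathbb F_q^l$ one at a time, each avoiding all linear combinations of fewer than $k$ earlier ones. Any $k$ of these vectors are linearly independent.

For $\xi\in\mathbb F_q^l$ and $a\in\mathbb F_q^d$, put $z_u=h_u^T\xi+a_u$. If $\xi$ is fixed and $a$ is uniform, Hoeffding's inequality shows that $\sum_ue(z_u)<\bar sd/2$ has probability at most $\exp(-\bar s^2d/32)<q^{-l}$. Hence there is an $a$ such that $\sum_ue(z_u)\ge\bar sd/2$ for every $\xi$. Fix this $a$, draw $\xi$ uniformly, and draw each $\phi_u$ independently from $\mu_1$ conditioned on arc $z_u$. Any $k$ of the $z_u$ are iid uniform, so the corresponding angles are iid $\mu_1$. \qed

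\section{Proof of Lemma~\ref{lem:op}}\label{app:op}

All constants in this appendix are absolute. For real $u$ and complex $z$ with $|z-u|\le h$,
\begin{equation}\label{eq:cosh}
\re\cosh(z/h)\ge\tfrac16\cosh(u/h),\qquad|\cosh(z/h)|\le3\cosh(u/h).
\end{equation}
So $g$ and $\Phi=-\log g$ are analytic on this disc. Cauchy's estimate gives $|g^{(k)}(u)|\le k!\,h^{-k}\tilde g(u)$, where $\tilde g(u)=(1+\cosh(u/h)/(6N))^{-N}$ decays exponentially. The $k$th term of $T_\theta f$ is thus at most $(2\theta/h)^{2k}\tilde g(u)\tilde g(v)/(\int g)^2$, and $2\theta/h\le1/3$. We may therefore integrate by parts term by term, which proves the second assertion.

For the first, fix $(u,v)$. Put $\bar\alpha=\max(|\alpha|,1/h)$, $\bar\beta=\max(|\beta|,1/h)$ and $r=(\bar\beta/\bar\alpha)^{1/2}$. We have
\[
\Phi'(z)=\frac Nh\,\frac{\sinh(z/h)}{N+\cosh(z/h)},\qquad\Phi''(z)=\frac N{h^2}\,\frac{N\cosh(z/h)+1}{(N+\cosh(z/h))^2}.
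\]
Hence $\bar\alpha,\bar\beta\in[1/h,N/h]$. By~\eqref{eq:cosh} and the inequality $\cosh\le1+|\sinh|$ on the real line,
\[
|\Phi''(z)|\le\frac C{h^2}\,\frac{N\cosh(u/h)}{N+\cosh(u/h)}\le\frac C{h^2}(1+h|\alpha|)\le\frac{2C\bar\alpha}h\qquad(|z-u|\le h),
\]
and similarly near $v$. Define $H$ by
\[
f(u+z,v+z')=f(u,v)\,e^{\alpha z+\beta z'}H(z,z'),
\]
and consider the polydisc $|z|\le6\theta r$, $|z'|\le6\theta/r$. Both radii are at most $6\theta\sqrt N\le h$. On this polydisc Taylor's formula gives
\[
|\log H|\le C\theta^2(\bar\alpha r^2+\bar\beta r^{-2})/h\le2C\theta^2N/h^2\le2C\sigma .
\]
So $|H-1|\le C\sigma$ there, with a new $C$. By Cauchy's estimate, for $(j,l)\ne(0,0)$,
\begin{equation}\label{eq:H}
|\partial_z^j\partial_{z'}^lH(0,0)|\le C\sigma\,j!\,l!\,(6\theta r)^{-j}(6\theta/r)^{-l}.
\end{equation}

Next expand the entire function $\cosh\big(2\theta\sqrt{(\alpha+\xi)(\beta+\xi')}\big)=\sum_{j,l}a_{jl}\,\xi^j\xi'^l$. For complex $x,y$,
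\[
4(\re\sqrt{xy})^2=2|xy|+2\re(xy)\le|x+\bar y|^2 .
\]
Taking $x=r(\alpha+\xi)$ and $y=(\beta+\xi')/r$, we see that the function is bounded in modulus by $E\exp(\theta r|\xi|+\theta|\xi'|/r)$, where $E=\exp(\theta|r\alpha+\beta/r|)$. Cauchy's estimate on the circles $|\xi|=j/(\theta r)$ and $|\xi'|=lr/\theta$ yields
\begin{equation}\label{eq:a}
|a_{jl}|\le E\,(e\theta r)^j(e\theta/r)^l\,j^{-j}l^{-l},
\end{equation}
with $0^0=1$. Now
\[
\frac{T_\theta f(u,v)}{f(u,v)}=\sum_k\frac{(2\theta)^{2k}}{(2k)!}(\alpha+\partial_z)^k(\beta+\partial_{z'})^kH(0,0)=\sum_{j,l}a_{jl}\,\partial_z^j\partial_{z'}^lH(0,0).
\]
The rearrangement is absolutely convergent, by~\eqref{eq:H} and by~\eqref{eq:a} with $|\alpha|,|\beta|$ in place of $\alpha,\beta$. The term $j=l=0$ is $\cosh(\theta\zeta)$. Since $j!\le j^j$, the remaining terms total at most
\[
C\sigma E\sum_{j,l}(e/6)^{j+l}\le4C\sigma E
\]
in absolute value.

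It remains to bound $E$. If $|\alpha|,|\beta|\ge1/h$, then $r|\alpha|=|\beta|/r=\sqrt{|\alpha\beta|}$. In this case $E=1$ when $\alpha\beta<0$, and $E=e^{\theta|\zeta|}\le2\cosh(\theta\zeta)$ when $\alpha\beta>0$. Otherwise $\bar\alpha\bar\beta\le N/h^2$, and $E\le\exp\big(2\theta(\bar\alpha\bar\beta)^{1/2}\big)\le e^{2\sqrt\sigma}\le2$. Thus $E\le2\max\{1,\cosh(\theta\zeta)\}$ in all cases, and the lemma holds once $8C\sigma\le1/30$. \qed

\end{document}
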